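# THE MEMORY PRICE OF $O(n)$ MATRIX MAINTENANCE: A NEAR-QUADRATIC LOWER BOUND FROM LWE, AND TRADE-OFFS FOR DYNAMIC OPTIMAL TRANSPORT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The dynamic Network Simplex method for optimal transport reduces each iteration to four matrix operations: split, merge, global addition and minimum. The recent BMD Tree supports them in $O(n)$ time while storing all $n^2$ reduced costs. We ask how much of this memory can be saved when costs are evaluated on demand. Under the Learning With Errors assumption, the exponent cannot be lowered. Every polynomial-time structure that supports the four operations and position modifications with $n^{1+o(1)}$ cost evaluations each needs $n^{2-o(1)}$ bits. This holds for randomized structures, costs in $\{1,2\}$, and sequences of at most $n$ operations. The hard sequences use merges that the interface allows but the simplex method does not generate. For dynamic optimal transport itself, we prove unconditionally that $S\le n^2/1000$ bits force $\Omega(n^2/S)$ evaluations per iteration. For $S\ge n$ and polynomially bounded integer data, we match this up to polylogarithmic factors with a deterministic algorithm that uses exponential computation. That algorithm also supports the four operations, so the near-quadratic bound is computational and cannot be proved by counting information alone.

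## 1 INTRODUCTION

Optimal Transport (OT) compares two weighted point sets by the cheapest way of moving one onto the other (Peyré & Cuturi, 2019). Take $n$ sources with weights $\boldsymbol\alpha$, $n$ sinks with weights $\boldsymbol\beta$, and a **cost matrix** $C=(c_{ij})$. The problem is

$$\min\Big\{\sum_{i,j}c_{ij}w_{ij}\;:\;\sum_j w_{ij}=\alpha_i,\ \ \sum_i w_{ij}=\beta_j,\ \ w_{ij}\ge 0\Big\}.\tag{1}$$

In dynamic OT, weights are transferred and points are moved, and the NETWORK SIMPLEX method repairs the optimal plan. Each iteration must find a minimum among up to $n^2$ reduced costs.

Several data structures speed up this search. Eppstein (2000a) obtained $O(\sqrt m)$ time per pivot on networks with $m$ edges, which is $O(n)$ for OT. Xu & Ding (2024) obtained $O(n)$ expected time by splitting and merging a matrix indexed by an Euler tour. Anonymous (2026) isolates four operations on matrices, SPLIT, MERGE, UPDATE and QUERY. Theorem 3.3 of that paper gives an $O(n)$ worst-case bound for them, using the *Bi-resolution Matrix Decomposition Tree* (BMD Tree).

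All three structures occupy $\Theta(n^2)$ words. The simplex method itself needs only a spanning tree, because costs can be recomputed from the points, and large-scale exact solvers rely on this (Keck, 2026). There is also a precedent for removing quadratic memory. For closest pairs under an arbitrary distance function, Eppstein (2000b) gave a quadtree with $O(n)$ update time and $O(n^2)$ space, and a second structure with $O(n\log^2 n)$ amortized time and only $O(n)$ space. One might hope to shrink the BMD Tree in the same way.

Existing lower-bound methods leave this possibility open. For operations with short descriptions, they show that $T$ evaluations per operation and $S$ bits of memory require $TS=\Omega(n^2)$ (Gál & Miltersen, 2007; Brodal et al., 2012). At $T=n$, this demands only linear memory.

### 1.1 OUR CONTRIBUTIONS

Throughout, $C$ is available through an oracle, input numbers have $O(\log n)$ bits, and $\tilde O$ hides powers of $\log n$.

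1. **Near-linear time needs near-quadratic memory (Theorem 3.3).** Assume Learning With Errors (LWE). Suppose a polynomial-time structure uses $T\ge n$ evaluations per matrix operation and $U\ge n$ per position modification. Then
$$T\cdot U\cdot\sqrt S\ \ge\ n^{3-o(1)}.$$
Near-linear time therefore requires $S\ge n^{2-o(1)}$, which is the optimal exponent. Near-linear memory requires $\max(T,U)\ge n^{5/4-o(1)}$.

2. **An unconditional bound for dynamic OT (Theorem 4.1).** Every exact algorithm with $S\le n^2/1000$ bits needs $\Omega(n^2/S)$ amortized evaluations per weight modification. This holds even when each modification takes one simplex iteration.

3. **A matching bound when computation is free (Theorem 4.2).** For $n\le S\le n^2$, $\tilde O(S)$ bits and $\tilde O(n^2/S)$ worst-case evaluations per iteration or matrix operation suffice. The algorithm is deterministic and takes exponential time.

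Thus, at $\tilde O(n)$ evaluations per operation, matrix maintenance needs about $n$ bits if computation is free. Under LWE it needs about $n^2$ bits if computation must be efficient.

**Why is the quadratic bound hard to prove?** By the third result, a small summary of $C$ that serves every short sequence of operations always exists. The proof must show that no efficient algorithm can build and use one. Our main observation is that SPLIT and MERGE can run a cryptographic computation on all blocks of a matrix at once. We use this to pose a query that depends on one unpredictable entry, whose location is hidden even from an algorithm that knows the whole matrix and all the operations.

**Scope.** The first result concerns the four operations as Anonymous (2026) defines them, where any two matrices of matching size may be merged. It rules out a substantially smaller replacement for the BMD Tree. It does not rule out a structure tailored to the merges that the simplex method generates.

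## 2 PRELIMINARIES

Further related work, including the origins of our tools, is discussed in Appendix A.

### 2.1 THE MODEL

An **evaluation** of an entry $e=(i,j)$ returns its current cost $c_e$. A position modification, written MOVE, replaces one row or column in the oracle and then reports its index. The old values can no longer be evaluated. **Memory** means writable storage, measured in bits. Randomized algorithms have a free read-only random tape, and inputs are fixed in advance. This is the matrix analogue of the bounded-space dynamic model of Aryanfard et al. (2026).

**Definition 2.1 (Matrix maintenance).** After preprocessing $C$, maintain a collection of matrices, initially $\{C\}$, under the following operations.

- SPLIT cuts a matrix between two rows or two columns.
- MERGE joins two matrices along sides of equal length.
- UPDATE adds a number to every entry of a matrix.
- QUERY returns the minimum of a matrix and its position.
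- MOVE changes the underlying costs of one row or column of $C$.

A sequence is **admissible** if it has at most $n$ operations and never creates a side longer than $n$.

The length limit excludes a trivial lower bound in which the operations themselves supply $n^2$ bits. An admissible sequence fits in $O(n\log n)$ bits.

With $O(n^2)$ words, every operation can be done in $O(n\log n)$ time: keep each row of each matrix in a balanced tree with minima and lazy tags, and keep a pointer to every entry.

### 2.2 NETWORK SIMPLEX METHOD

We use the dynamic method of Anonymous (2026, Algorithms 1 and 2). It keeps a spanning tree and dual variables $h$, and the reduced costs $r_{ij}=c_{ij}-h_i^{\mathcal A}+h_j^{\mathcal B}$ vanish on the tree.

After a position modification, each iteration inserts an edge of minimum reduced cost. After a weight modification, the transferred weight is pushed along a tree path. If an edge runs empty before the push is complete, an iteration replaces it by an edge of least reduced cost that crosses the resulting cut in the direction of the push.

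In both cases, an iteration consists of a minimum query, a cut, a shift of the dual variables of one component, and a link.

### 2.3 TWO TOOLS

We use the standard polynomial-modulus form of LWE (Regev, 2009).

**Assumption 2.2 (LWE).** Fix any constant $c\ge3$, and let $q$ be the least power of two with $q\ge\lambda^c$. Let $\chi$ be the discrete Gaussian of width $3\sqrt\lambda$, truncated to $[-\lambda,\lambda]$. For uniform $s\in\mathbb Z_q^\lambda$, polynomially many samples $(v,\langle s,v\rangle+\eta)$, with $v$ uniform and $\eta\sim\chi$, are indistinguishable from uniform by circuits of size $\mathrm{poly}(\lambda)$.

Both lower bounds end with the following standard entropy argument, proved in Appendix B.

**Lemma 2.3 (Guessing game).** *Let $(D_x)_{x\in W}$ be independent fair bits. A player receives $S$ bits of advice about them. The player then goes through $W$ in an adaptive order, guessing each bit and then being told its value. The set $W$ and the strategy may depend on randomness independent of the bits. If the expected number of wrong guesses is at most $\frac5{12}\mathbb E|W|$, then $\mathbb E|W|\le72S$.*

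## 3 A NEAR-QUADRATIC MEMORY LOWER BOUND

### 3.1 THE OVERALL FRAMEWORK

Let $5\nu g\le n$. Divide the top-left $\nu g\times\nu g$ square of $C$ into $\nu^2$ **tiles** of side $g$. A **pattern** assigns a bit to each tile. All costs will be $2$, apart from a few random entries of cost $1$ inside the tiles where a base pattern $\varphi$ equals $1$.

The proof has three parts.

1. **Hide one tile.** We construct a short key describing the tiles with $\varphi=0$, together with one extra tile. The key does not reveal which tile is the extra one.
2. **Gather the described tiles.** About $\nu$ splits and merges collect them into one matrix. Its minimum reveals one random bit in the extra tile. The structure cannot afford to search for that bit.
3. **Destroy indirect access.** The structure might recover the bit from a stored parity and other entries. We prevent this by first overwriting random rows and columns.

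Since the extra tile can be chosen after preprocessing, the memory must hold many of these random bits.

### 3.2 THE CONSTRUCTION

Fix $\delta>0$ and put $\lambda=\lceil n^\delta\rceil$. Let $q=2^w$ be the least power of two with $q\ge\lambda^{2/\delta+3}$, and let $m=(2\lambda+1)w$.

A **key** is a tuple $\kappa=(x_1,\dots,x_\nu;\,y_1,\dots,y_\nu)$ with $x_I\in\mathbb Z_q^m$ and $y_J\in\{0,1\}^m$. Its pattern is

$$\pi_\kappa(I,J)=\mathrm{msb}\langle x_I,y_J\rangle,$$

where $\mathrm{msb}$ is the top bit of a residue modulo $q$.

**Lemma 3.1.** *Assume LWE. For each tile $t$ there is a distribution $\mathrm{Gen}(t)$ on pairs $(\varphi,\kappa)$ with the following properties, uniformly in $t$ and $\nu\le n$.*

*(a) The pattern $\varphi$ is within total variation distance $o(1)$ of a distribution $\mathcal P$ that does not depend on $t$.*

*(b) With probability $\frac12-o(1)$, we have $\varphi(t)=1$, $\pi_\kappa(t)=0$, and $\pi_\kappa=\varphi$ on all other tiles.*

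*(c) Circuits of size $\mathrm{poly}(n)$ distinguish $\kappa$ from a uniform key with advantage $o(1)$.*

The proof, in Appendix C, perturbs one row label and one column label. Each perturbation alone adds only small noise. Where the two meet, they add $q/2$.

**Lemma 3.2.** *There is an absolute constant $c_0$ such that every key $\kappa$ yields a sequence of $O(\nu(mw)^{c_0})$ splits and merges that isolates a matrix with the following contents: all tiles with $\pi_\kappa=0$, and otherwise only entries outside the tiled square. All sides stay at most $n$, and a polynomial-size circuit computes the sequence from $\kappa$.*

The proof, in Appendix D, stacks five layers of tiles. The layer in which a tile currently lies serves as the state of a width-five branching program. One instruction is executed for all $\nu^2$ tiles with $O(\nu)$ operations.

### 3.3 COMPLEXITY ANALYSIS

**Theorem 3.3.** *Assume LWE, and let $T,U\ge n$ and $S\ge1$. Consider a randomized structure for matrix maintenance whose preprocessing and operations run in polynomial time, and which retains $S$ bits after preprocessing. Suppose that, on every admissible sequence with costs in $\{1,2\}$:*

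- *each QUERY is correct with probability at least $2/3$;*
- *the expected number of evaluations is at most $U$ per MOVE and at most $T$ per other operation.*

*Then $T\cdot U\cdot\sqrt S\ge n^{3-o(1)}$. In particular, if $T,U\le n^{1+o(1)}$, then $S\ge n^{2-o(1)}$.*

The proof is in Appendix E. Preprocessing may read all of $C$ and use any polynomial amount of temporary space. The hard sequences contain no UPDATE and only one QUERY.

## 4 THE TRADE-OFF WITHOUT COMPUTATIONAL ASSUMPTIONS

We now return to dynamic OT itself.

**Theorem 4.1.** *Let $1\le S\le n^2/1000$. Consider any randomized algorithm with $S$ bits of memory that reports the optimal cost after each weight modification, correctly with probability at least $2/3$. Whatever its preprocessing and running time, it needs $\Omega(n^2/S)$ expected amortized evaluations per modification on instances with at most $n$ points per side. This holds on arbitrarily long sequences in which the dynamic Network Simplex method makes exactly one iteration per modification.*

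Hence $O(n)$ time per iteration cannot be improved by more than a logarithmic factor with $O(n)$ words of memory. The proof, in Appendix F, builds an instance in which four modifications reveal the minimum of any chosen tile.

**Theorem 4.2.** *Let $n\le S\le n^2$. There is a deterministic algorithm, with exponential running time, that uses $\tilde O(S)$ bits including all scratch space. After $\tilde O(n^2)$ evaluations of preprocessing, it achieves the following worst-case bounds.*

*(a) On admissible sequences, it uses $O((n^2/S)\log^3n)$ evaluations per SPLIT, MERGE, UPDATE or QUERY, and $O(n\log^3 n)$ per MOVE.*

*(b) On simplex runs of any length, it uses $O((n^2/S)\log^3n)$ evaluations per iteration. Moving a node of tree degree $d$ takes $O((n+dn^2/S)\log^3n)$ evaluations before the iterations begin.*

The proof, in Appendix G, stores implicit lower bounds on the costs. They are chosen so that every possible short future leaves few entries to check. Level $\ell$ of a hierarchy is refreshed every $2^\ell$ steps from the level above it.

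Taking $S=n$ shows that Theorem 3.3 is false without the polynomial-time restriction.

## 5 CONCLUSION

Under LWE, the memory exponent of the BMD Tree is optimal among structures that support its four operations and position modifications in near-linear time. When only evaluations are counted, the cost of a simplex iteration with $S\ge n$ bits is $n^2/S$ up to polylogarithmic factors. It remains open whether the sequences generated by the simplex method admit near-linear time and truly subquadratic memory together. The exact trade-off for efficient matrix maintenance at smaller memory sizes is also open.

## REFERENCES

Anonymous. Beating the worst-case $O(n^2)$ per-iteration update time: A novel dynamic network simplex method for optimal transport. Submission to ICLR 2027, 2026.

B. Aryanfard, M. Henzinger, J. Kuszmaul, J. Nogler, and V. Vassilevska Williams. Connectivity in a new bounded-space dynamic model. arXiv:2611.08351, 2026.

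A. Bagchi, A. Chaudhary, D. Eppstein, and M. T. Goodrich. Deterministic sampling and range counting in geometric data streams. *ACM Transactions on Algorithms*, 2007.

D. A. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *Journal of Computer and System Sciences*, 1989.

D. Boneh, S. Kim, and H. Montgomery. Private puncturable PRFs from standard lattice assumptions. In *EUROCRYPT*, 2017.

D. Boneh, A. Sahai, and B. Waters. Fully collusion resistant traitor tracing with short ciphertexts and private keys. In *EUROCRYPT*, 2006.

E. Boyle, N. Gilboa, Y. Ishai, and V. I. Kolobov. Programmable distributed point functions. In *CRYPTO*, 2022.

G. S. Brodal, P. Davoodi, and S. S. Rao. On space efficient two dimensional range minimum data structures. *Algorithmica*, 2012.

D. Chakraborty, L. Kamma, and K. G. Larsen. Tight cell probe bounds for succinct Boolean matrix-vector multiplication. In *STOC*, 2018.

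H. Corrigan-Gibbs and D. Kogan. Private information retrieval with sublinear online time. In *EUROCRYPT*, 2020.

C. Dwork, M. Naor, O. Reingold, G. N. Rothblum, and S. Vadhan. On the complexity of differentially private data release. In *STOC*, 2009.

D. Eppstein. Clustering for faster network simplex pivots. *Networks*, 2000a.

D. Eppstein. Fast hierarchical clustering and other applications of dynamic closest pairs. *ACM Journal of Experimental Algorithmics*, 2000b.

A. Gál and P. B. Miltersen. The cell probe complexity of succinct data structures. *Theoretical Computer Science*, 2007.

S. Garg, S. He, Y. Li, P. A. Papakonstantinou, and X. Yang. Systematic data structure lower bounds via the query-with-sketch model. arXiv:2609.18024, 2026.

J. Håstad, R. Impagliazzo, L. A. Levin, and M. Luby. A pseudorandom generator from any one-way function. *SIAM Journal on Computing*, 1999.

Z. Jiang, K. Munagala, and K. Wang. Approximately stable committee selection. In *STOC*, 2020.

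J.-B. Keck. deblais: A network simplex for exact optimal transport in linear memory. arXiv:2612.10976, 2026.

K. G. Larsen and R. Williams. Faster online matrix-vector multiplication. In *SODA*, 2017.

C. Peikert and S. Shiehian. Privately constraining and programming PRFs, the LWE way. In *PKC*, 2018.

G. Peyré and M. Cuturi. Computational optimal transport. *Foundations and Trends in Machine Learning*, 2019.

O. Regev. On lattices, learning with errors, random linear codes, and cryptography. *Journal of the ACM*, 2009.

X. Xu and H. Ding. A novel skip orthogonal list for dynamic optimal transport problem. In *AAAI*, 2024.

## A RELATED WORK

**Data structures with read-only input.** Gál & Miltersen (2007), Brodal et al. (2012), Chakraborty et al. (2018) and Garg et al. (2026) prove trade-offs between side memory and probes for static problems. Aryanfard et al. (2026) prove such trade-offs for dynamic connectivity. The counting in Theorem 4.1 is of this classical kind, and is closest to the range-minimum bound of Brodal et al. Our addition there is the OT instance.

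**Summaries of Boolean matrices.** Larsen & Williams (2017) and Chakraborty et al. (2018) answer Boolean matrix-vector queries by greedily storing large rectangles that are empty or nearly empty. Theorem 4.2 extends this idea to numerical minima, changing inputs and bounded scratch space. Its proof also uses the minimax argument behind stable committees (see Jiang et al., 2020) and deterministic sampling by repeated halving (Bagchi et al., 2007).

**Cryptography.** Lemma 3.1 is a small-domain form of privately puncturable pseudorandom functions (Boneh et al., 2017; Peikert & Shiehian, 2018) and programmable distributed point functions (Boyle et al., 2022). We do not claim the primitive as new. We give a direct construction because we need separate row and column labels, shallow evaluation and a polynomial modulus. Marking a point by its row and column follows Boneh et al. (2006).

Dwork et al. (2009) used tracing to separate efficient from inefficient summaries in differential privacy. Hints for private information retrieval (Corrigan-Gibbs & Kogan, 2020) show that an entry can be recovered without being read, which is why our proof needs the overwriting step.

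## B PROOF OF LEMMA 2.3

Fix the outside randomness, and suppose $W\ne\emptyset$. Let $\eta$ be the expected fraction of wrong guesses. The advice and the error indicators determine all the bits, because they allow the game to be replayed. Subadditivity of entropy and concavity of the binary entropy $H_2$ give

$$|W|\le S+|W|H_2(\eta)\le S+|W|-2|W|\left(\tfrac12-\eta\right)^2.$$

So the expected number of wrong guesses is at least $|W|/2-\sqrt{S|W|/2}$. Averaging and applying Jensen's inequality gives $\frac1{12}\mathbb E|W|\le\sqrt{S\,\mathbb E|W|/2}$, which is the claim. □

## C PROOF OF LEMMA 3.1

Let $t=(I^*,J^*)$. Arithmetic is modulo $q$, brackets denote indicators, and all random choices are independent.

**Column labels.** Choose uniform $u,v_1,\dots,v_\nu\in\mathbb Z_q^{2\lambda}$ and errors $\eta_J\sim\chi$. Let $y_J\in\{0,1\}^m$ be the binary expansion of

$$\big(v_J,\ \langle u,v_J\rangle+\eta_J+\tfrac q2[J=J^*]\big).$$

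Recovering a residue from its bits is a linear map. Hence there is $\bar u\in\mathbb Z_q^m$, determined by $u$, such that

$$\langle\bar u,y_J\rangle=\eta_J+\tfrac q2[J=J^*]\quad\text{for all }J.$$

**Row labels.** Choose uniform $A\in\mathbb Z_q^{\lambda\times m}$, uniform $s_I\in\mathbb Z_q^\lambda$, and $\xi_I\sim\chi^m$. Set

$$x_I=A^{\mathsf T}s_I+\xi_I+[I=I^*]\,\bar u,\qquad\varphi(I,J)=\mathrm{msb}\langle s_I,Ay_J\rangle.$$

Then

$$\langle x_I,y_J\rangle=\langle s_I,Ay_J\rangle+\tfrac q2[(I,J)=t]+\Delta_{IJ},\qquad|\Delta_{IJ}|\le(m+1)\lambda.\tag{2}$$

**Property (a).** The maps $y\mapsto Ay$ form a universal hash family on $\{0,1\}^m$, since two distinct inputs differ by $\pm1$ in some coordinate. Given $u$, the $y_J$ are independent of each other and of $A$, and each has min-entropy at least $2\lambda w$.

The leftover hash lemma (Håstad et al., 1999) states that an $\ell$-bit universal hash of a source with min-entropy $k$ is within $2^{-(k-\ell)/2}$ of uniform, jointly with the hash function. Apply it to one $J$ at a time. It follows that $(Ay_J)_J$ is within $\nu2^{-\lambda w/2}=o(1)$ of a tuple $(z_J)_J$ of independent uniform vectors. Let $\mathcal P$ be the law of the pattern $\mathrm{msb}\langle s_I,z_J\rangle$.

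**Property (b).** Except with probability $\nu2^{-\lambda}$, every $z_J$ has an odd coordinate. In that case each $\langle s_I,z_J\rangle$ is uniform. By the comparison above, $\varphi(t)=1$ with probability $\frac12\pm o(1)$.

Likewise, some $\langle s_I,Ay_J\rangle$ lies within $(m+1)\lambda$ of $0$ or $q/2$ with probability at most $O(\nu^2m\lambda/q)+o(1)$. This is $o(1)$, because $\nu^2\le\lambda^{2/\delta}$ and $m=O(\lambda\log\lambda)$. Outside this event, (2) shows that $\pi_\kappa$ and $\varphi$ differ exactly at $t$.

**Property (c).** By LWE, the vectors $A^{\mathsf T}s_I+\xi_I$ can be replaced by uniform vectors, one $I$ at a time. The reduction receives $A$ and one challenge vector, and samples everything else itself. After these replacements the $x_I$ are uniform and independent of $u$.

The pairs $(v_J,\langle u,v_J\rangle+\eta_J)$ are now LWE samples whose secret is used nowhere else. They too can be replaced by uniform vectors; the reduction chooses the second half of $u$ itself. Since $q$ is a power of two, the resulting binary expansions are uniform. There are $\mathrm{poly}(\lambda)$ replacements, and $n\le\mathrm{poly}(\lambda)$, so the total advantage is negligible. □

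## D PROOF OF LEMMA 3.2

Barrington's theorem (1989) converts a fan-in-two Boolean circuit of depth $d$ into a program of at most $4^d$ instructions. Each instruction reads one input bit and accordingly selects one of two permutations of $\{1,\dots,5\}$. The product of the selected permutations is the identity if the output is $0$, and a five-cycle if it is $1$.

The function $\mathrm{msb}\langle x,y\rangle$ is one bit of a sum of $m$ numbers of $w$ bits each, so it has depth $O(\log(mw))$. Fix a program for it of length at most $(mw)^{c_0}$.

Split off the top-left $5\nu g\times\nu g$ submatrix. View it as five **layers** of height $\nu g$, with the tiles in layer $1$. Execute each instruction as follows.

- **The instruction reads a bit of $x$.** Split the matrix into $5\nu$ bands of height $g$. For each $I$, permute the $I$-th bands of the five layers as the instruction prescribes for $x_I$. Merge the bands in the new order.
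- **The instruction reads a bit of $y$.** Split the matrix into $\nu$ strips of width $g$. Cut strip $J$ into its five layers, and merge them in the order prescribed for $y_J$. Then merge the strips in their original order.

Each instruction takes $O(\nu)$ operations. Tile $(I,J)$ always occupies position $(I,J)$ within some layer, and that layer follows the program on input $(x_I,y_J)$. A five-cycle has no fixed point, so the tile ends in layer $1$ exactly when $\pi_\kappa(I,J)=0$. Finally, split off layer $1$. □

## E PROOF OF THEOREM 3.3

Suppose that $TU\sqrt S\le n^{3-\varepsilon}$ for a constant $\varepsilon\in(0,1)$ and infinitely many $n$. Choose $\delta$ so small that $\Lambda=(mw)^{c_0}=O(n^{\varepsilon/4})$, and set

$$\nu=\Big\lceil\frac{n^{2-\varepsilon/2}}{T}\Big\rceil,\qquad g=\Big\lfloor\frac n{5\nu}\Big\rfloor,\qquad k=\big\lceil30g\sqrt S\big\rceil,\qquad\rho=\frac1{2g^2}.$$

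Since $n\le T\le n^{2-\varepsilon}$, we have $\nu g=\Theta(n)$ and

$$\nu T=O(n^{2-\varepsilon/2}),\qquad kU=O\big(TU\sqrt S/n^{1-\varepsilon/2}\big)=O(n^{2-\varepsilon/2}).$$

In particular, $k$ and $\nu\Lambda$ are $o(n)$. Consider a sequence of at most $2k$ MOVEs, followed by the operations of Lemma 3.2 and one QUERY. It is admissible, and its expected number of evaluations is

$$O(kU+\nu\Lambda T)=o(n^2).\tag{3}$$

Below, "evaluates" always refers to evaluations made after preprocessing.

### E.1 THE RANDOM INSTANCE

Draw $\varphi\sim\mathcal P$. Independently, **mark** each entry $e$ of the tiled square with probability $\rho$, and give it a fair bit $D_e$. For a pattern $\psi$, define the matrix $C[\psi]$ as follows. An entry has cost $1$ if it is marked, has $D_e=1$, and lies in a tile with $\psi=1$. Every other entry has cost $2$.

Choose distinct rows $i_1,\dots,i_k$ and distinct columns $j_1,\dots,j_k$ of the tiled square, uniformly at random. Let $e_{ab}=(i_a,j_b)$, and let $t_{ab}$ be its tile.

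Draw $\kappa_{ab}$ from the law of the key under $\mathrm{Gen}(t_{ab})$, conditioned on the pattern being $\varphi$. Use an arbitrary key if this conditioning is undefined. By Lemma 3.1(a), given the chosen rows and columns, $(\varphi,\kappa_{ab})$ is within $o(1)$ of $\mathrm{Gen}(t_{ab})$.

Preprocess $C[\varphi]$. **Run $(a,b)$** starts from the resulting memory and does the following.

1. MOVE rows $i_1,\dots,i_{a-1}$ in this order, setting their costs to $2$.
2. MOVE columns $j_1,\dots,j_{b-1}$ in this order, setting their costs to $2$.
3. Apply Lemma 3.2 with $\kappa_{ab}$, and QUERY the isolated matrix.

All runs use the same random tape.

Let $W$ be the set of pairs $(a,b)$ such that $e_{ab}$ is the only marked entry of $t_{ab}$ and $(\varphi,\kappa_{ab})$ satisfies the event in Lemma 3.1(b). The set $W$ is independent of the bits $D_e$ and of the tape. For $(a,b)\in W$, the only entry of the isolated matrix that can have cost $1$ is $e_{ab}$, and it has not been overwritten. So the correct answer is $2-D_{e_{ab}}$.

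For large $n$,

$$\Pr[(a,b)\in W]\ge\rho(1-\rho)^{g^2-1}\big(\tfrac12-o(1)\big)\ge\rho/5.$$

Therefore

$$\mathbb E|W|\ge\rho k^2/5\ge90S.\tag{4}$$

### E.2 THE HIDDEN ENTRY IS RARELY EVALUATED

**Lemma E.1.** *Let $B_{ab}$ be the event that $(a,b)\in W$, $D_{e_{ab}}=0$, and run $(a,b)$ evaluates $e_{ab}$. Then $\Pr[B_{ab}]=o(\rho)$, uniformly in $a$ and $b$.*

*Proof.* Define a **shadow run** as follows. Redraw the mark and the bit of $e_{ab}$ independently, and form $C[\pi_{\kappa_{ab}}]$ with these new values. Preprocess that matrix and perform the operations of run $(a,b)$, using the same tape.

On $B_{ab}$, the real and shadow matrices are equal. Outside $t_{ab}$ the two patterns agree. Inside $t_{ab}$, the real matrix has no cost $1$ because its only marked entry has bit $0$, and the shadow matrix has none because $\pi_{\kappa_{ab}}(t_{ab})=0$. So $B_{ab}$ implies that $e_{ab}$ is marked and that the shadow run evaluates it. These two events are independent, and hence

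$$\Pr[B_{ab}]\le\rho\cdot\Pr[\text{the shadow run evaluates }e_{ab}].$$

Fix $i_1,\dots,i_a$ and $j_1,\dots,j_b$. The shadow run, including its preprocessing, is a polynomial-size randomized computation on $\kappa_{ab}$. Its marks and bits are identically and independently distributed, so this computation does not depend on $i_a$ or $j_b$. By Lemma 3.1(c), replacing the key by a uniform key changes the probability of evaluating $e_{ab}$ by $o(1)$.

With a uniform key, average over $i_a$ and $j_b$. The entry $e_{ab}$ is then uniform among at least $(\nu g-k)^2=\Omega(n^2)$ entries, independently of the run. By (3), it is evaluated with probability $o(1)$. □

### E.3 GUESSING THE BITS

Fix all randomness except the bits $D_{e_{ab}}$ with $(a,b)\in W$. We play the game of Lemma 2.3 on these bits. The advice is the memory after preprocessing.

The player simulates the runs $(a,b)\in W$ in decreasing lexicographic order. Every evaluation can be answered from known data, with one exception: an entry $e_{a'b'}$ with $(a',b')\in W$ whose bit is unrevealed and which the current run has not yet overwritten. In that case the player guesses $1$, learns the bit, and continues.

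If the bit of $e_{ab}$ is still unrevealed when run $(a,b)$ ends, the player guesses $1$ if the run answered $1$, and $0$ otherwise.

Suppose an evaluation in run $(a,b)$ triggers the guess for $(a',b')$. We claim that run $(a',b')$ also evaluates $e_{a'b'}$. All lexicographically larger pairs have already been revealed, so there are three cases.

- If $(a',b')=(a,b)$, the claim is immediate.
- If $a'<a$, the evaluation precedes the MOVE of row $i_{a'}$. It occurs during the first $a'-1$ operations, which the two runs share.
- If $a'=a$ and $b'<b$, it precedes the MOVE of column $j_{b'}$. It occurs during the first $(a-1)+(b'-1)$ operations, which the two runs share.

Consequently, the guess for $(a,b)$ is wrong only if $B_{ab}$ occurs or run $(a,b)$ answers incorrectly. Given everything except the tape, an incorrect answer has probability at most $1/3$. By Lemma E.1 and (4), the expected number of wrong guesses is at most

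$$\tfrac13\mathbb E|W|+o(\rho k^2)\le\tfrac5{12}\mathbb E|W|.$$

Lemma 2.3 gives $\mathbb E|W|\le72S$, contradicting (4). □

## F PROOF OF THEOREM 4.1

Put $\nu=\lceil9\sqrt S\rceil$ and $g=\lfloor(n-1)/\nu\rfloor-1=\Omega(n/\sqrt S)$. We state the weights before normalization.

**The instance.** Row group $I\in\{1,\dots,\nu\}$ has $g$ ordinary sources of weight $4$ and a hub sink $\hat b_I$ of weight $4g+1$. Column group $J\in\{1,\dots,\nu\}$ has $g$ ordinary sinks of weight $4$ and a hub source $\hat a_J$ of weight $4g+1$. There are also a source $a_0$ and a sink $b_0$, each of weight $\nu+4$.

| Edges | Cost | Initial flow |
|---|---|---|
| between an ordinary node and its own hub | 0 | 4 |
| $(a_0,\hat b_I)$ and $(\hat a_J,b_0)$ | 0 | 1 |
| $(a_0,b_0)$ | 0 | 4 |
| release edge, from the first source of a row group to $b_0$ | 3 | 0 |
| between ordinary sources and ordinary sinks | 4 or 5 | 0 |
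| all others | 6 | 0 |

The edges of cost $0$ form an optimal spanning tree, with all dual variables zero. Tile $(I,J)$ consists of the edges between the ordinary nodes of groups $I$ and $J$. Let $c^*$ be its minimum cost, and perform four modifications.

1. **Transfer 3 from $\hat b_I$ to $b_0$.** After one unit, $(a_0,\hat b_I)$ leaves. The release edge enters, because the other edges leaving the group cost at least $4$. The group's dual variables rise by $3$. The remaining two units use the release edge.

2. **Transfer 2 from $\hat a_J$ to $a_0$.** After one unit, $(\hat a_J,b_0)$ leaves. Edges into group $J$ have reduced cost at most $2$ if they come from group $I$, and at least $4$ otherwise. So a cheapest edge of tile $(I,J)$ enters. The last unit passes backward through the release edge and forward through the new edge. The optimal cost is now $3+c^*$.

3. **Undo the second transfer.** After one unit, the tile edge leaves. The only source in group $J$ is $\hat a_J$, and its edge of least reduced cost across the cut is $(\hat a_J,b_0)$. This edge enters, and the last unit restores the state after step 1.

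4. **Undo the first transfer.** After two units, the release edge leaves. The only sink in group $I$ is $\hat b_I$. The edge $(a_0,\hat b_I)$ has reduced cost $3$, and the other candidates have $9$. It enters, and the last unit restores the initial state.

Each modification takes exactly one iteration. A **round** performs these four modifications for every tile.

**The bound.** Independently for each tile $t$, choose a uniform entry $e_t$ and a fair bit $D_t$. Give $e_t$ cost $5-D_t$, and give the rest of the tile cost $5$. Let $Q$ be the expected number of evaluations in a given round.

Play the guessing game with the positions $e_t$ and the tape fixed. The advice is the memory at the start of the round. The player simulates the round and guesses $D_t=1$ when $e_t$ is first evaluated. Afterwards, the player guesses the remaining bits from the reported costs.

Given $D_t=0$, the matrix is independent of $e_t$. So the probability that $D_t=0$ and $e_t$ is evaluated is at most $g^{-2}$ times the expected number of evaluations in $t$. The expected number of wrong guesses is therefore at most $\nu^2/3+Q/g^2$.

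Since $\nu^2>72S$, Lemma 2.3 forces $Q>\nu^2g^2/12$. This is more than $g^2/48=\Omega(n^2/S)$ per modification. The bound holds in every round, so for any number of rounds some fixed matrix attains it on average. □

## G PROOF OF THEOREM 4.2

### G.1 STEPS, PLANS AND SUMMARIES

Put $\tau=\lceil n^2/S\rceil\le n$. We treat both parts of the theorem in one setting.

A **state** has $\tilde O(n)$ bits. It specifies a set of **active** entries and an offset $f(e)\in\mathbb Z\cup\{+\infty\}$ for each entry, with $f(e)=+\infty$ for inactive entries. A cost never changes while its entry is active. Costs and finite offsets have magnitude at most $B=n^{O(1)}$.

A **step** is an $O(\log n)$-bit instruction that changes the state and activates at most $\tau$ entries. There is an idle step, and illegal instructions count as idle. Steps and offsets are computable in $\tilde O(n)$ space without evaluations. We show how to find a minimizer of $c_e+f(e)$ after each step, using $O(\tau\log^3n)$ evaluations per step.

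This suffices for the theorem.

- **Part (a).** The state records the operations so far and the queried matrix. The offset is the sum of an entry's updates, or $+\infty$ outside that matrix. Each matrix operation is one step.
- **Part (b).** The state records the forest, the dual variables (normalized at a fixed node), and the queried cut, if any. Offsets are $-h_i^{\mathcal A}+h_j^{\mathcal B}$ on the queried entries and $+\infty$ elsewhere. An iteration is $O(1)$ steps. Correcting the dual variables around a moved node is $O(d)$ steps.
- **MOVE.** One step deactivates the row or column before any further evaluation. Then $\lceil n/\tau\rceil$ steps reactivate it.

A **plan** $z$ at a state is a rooted ordered tree with $|z|$ edges, describing possible futures. Each edge carries a step, so each node $v$ has a state with offsets $f_v$. Each non-root node also carries a threshold $\mu_v$, which is $-\infty$ or an integer in $[-2B,2B+1]$. The **demand** of the plan is

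$$F_z(e)=\max_v\big(\mu_v-f_v(e)\big).$$

The maximum runs over the non-root nodes $v$ such that $e$ is active along the whole path from the root to $v$. An empty maximum is $-\infty$. A plan takes $O(|z|\log n)$ bits. Joining two plans at their roots adds their sizes and takes the maximum of their demands.

A **summary** at a state consists of a function $L$ on the entries and a list $Y$ of entries with recorded values.

- It is **sound** if, for every entry that has stayed active since that state, $L(e)\le c_e$ and any recorded value equals $c_e$.
- A function $F$ is **consistent** with $Y$ if $F(e)\le y$ for every record $(e,y)\in Y$. A plan is consistent if its demand is.
- Put $N(z)=\{e:F_z(e)>L(e)\}$. The summary has **quality** $(\gamma,b)$ if every consistent plan satisfies $|N(z)|\le\gamma|z|+b$.

**Lemma G.1.** *After $j$ steps, a sound summary of quality $(\gamma,b)$ yields one of quality $(\gamma,\,b+(\gamma+\tau)j)$ at the new state, without evaluations. A sound summary of quality $(\gamma,b)$ at the current state allows a minimizer to be found with at most $\gamma+b$ evaluations.*

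*Proof.* For entries that did not stay active, set $L=-\infty$ and delete their records. Take a consistent plan at the new state, and prefix it with the $j$ steps, using thresholds $-\infty$. The prefixed plan has the same demand on entries that stayed active, and demand $-\infty$ elsewhere. So it is consistent with the old summary. At most $\tau j$ further entries are active at the new state. This proves the first claim.

For the second, let $\mu$ be the least value of $y+f(e)$ over the records, or $2B+1$ if none is finite. Let $z$ consist of one idle step with threshold $\mu$. It is consistent, so we can afford to evaluate $N(z)$. Every other entry has $c_e+f(e)\ge\mu$. Hence a finite minimum is attained in $Y\cup N(z)$. □

### G.2 COVERING A FIXED SET

**Lemma G.2.** *Let $E$ be a set of active entries, and let $\theta\ge1/\mathrm{polylog}\,n$. Let $\mathcal F$ be a family of functions with $d$-bit descriptions, containing the constant $-\infty$. Suppose $E$ and these functions are computable in $\tilde O(S+d)$ space. With $O(|E|\log n)$ evaluations and $\tilde O(S+d)$ space, one can compute a sound pair $(L',Y')$ on $E$ such that every $F\in\mathcal F$ consistent with $Y'$ exceeds $L'$ on at most $\theta|E|$ entries of $E$. Entries may be deactivated during the computation.*

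*Proof.* Put $p=\lceil2\log_2n\rceil+1$, $j=\lceil2p/\theta\rceil$ and $R=jp$. Say that $F$ **fails** at $e$ if $F(e)>c_e$. We may assume $E\neq\emptyset$, and we begin with two facts.

**Committees.** *Every nonempty $\mathcal F'\subseteq\mathcal F$ has at most $R$ members whose pointwise maximum is exceeded by each $F\in\mathcal F'$ on at most $\theta|E|/p$ entries of $E$.*

Consider a game in which one player picks $F\in\mathcal F'$ and the other picks $j$ members of $\mathcal F'$. The payoff is the fraction of $E$ on which $F$ strictly exceeds all $j$ members. Against any distribution of $F$, taking $j$ independent samples from that distribution holds the expected payoff to at most $1/(j+1)$, by symmetry. By the minimax theorem, one distribution on $j$-tuples achieves this against every $F$.

Let $\mathrm{med}(e)$ be a median of the tuple's maximum at $e$. Wherever $F(e)>\mathrm{med}(e)$, the function $F$ wins with probability at least $1/2$. So this happens on at most $2|E|/(j+1)\le\theta|E|/p$ entries. Now draw $p$ independent tuples. Their joint maximum is at least $\mathrm{med}$ everywhere with probability at least $1-n^22^{-p}>0$. A committee therefore exists, and exhaustive search finds one.

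**Samples.** *In one pass over a set $X$ of entries with their costs, we can retain $\tilde O(d)$ records such that every $F\in\mathcal F$ consistent with them fails on at most $|X|/(2R)$ entries of $X$.*

Keep buffers of capacity $K=16p^2R^2(d+1)$. Items in buffer $i$ have weight $2^i$, and new items enter buffer $0$. When a buffer fills, promote half of its items to the next buffer and discard the rest.

Choose the half so that, for every $F$, its number of failures is within $\sqrt{K(d+1)}$ of half the buffer's number. By Hoeffding's inequality for sampling without replacement, a random half violates this with probability at most $2^{d+1}e^{-4(d+1)}<1$. So exhaustive search finds a suitable half.

Level $i$ is halved at most $|X|/(2^iK)$ times. Each halving changes a weighted failure count by at most $2^{i+1}\sqrt{K(d+1)}$. Over at most $p$ levels, the total change is at most

$$2p|X|\sqrt{(d+1)/K}=|X|/(2R).$$

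A function consistent with the final buffers has weighted count zero, which proves the fact.

**The procedure.** Start with $G_0\equiv+\infty$. In round $r=1,2,\dots$, evaluate the entries of $E$, permanently skipping any that have been deactivated. Let $X_r$ be the evaluated entries with $c_e<G_{r-1}(e)$.

If $X_r$ is empty, stop and put $L'=G_{r-1}$, which is sound. Otherwise retain a sample $Y_r$ of $X_r$, choose a committee from the functions consistent with $Y_r$, and set

$$G_r=\min\big(G_{r-1},\ \text{maximum of the committee}\big).$$

We have $X_{r+1}\subseteq X_r$, and some committee member fails at each entry of $X_{r+1}$. Hence $|X_{r+1}|\le|X_r|/2$, and at most $p$ committees are chosen.

Let $Y'=\bigcup_rY_r$. A function consistent with $Y'$ belongs to the family used in every round. Wherever it exceeds $L'$, it exceeds the maximum of some committee. This happens on at most $p\cdot\theta|E|/p$ entries. The committees and samples take $\tilde O(d)$ bits. □

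### G.3 REFINING A SUMMARY

**Lemma G.3.** *Let $1/\mathrm{polylog}\,n\le\zeta\le1$. A sound summary of quality $(\gamma,b)$ can be extended to one of quality $((1+2\zeta)\gamma,\ b/8)$ at the same state. This takes $O((b/\zeta)\log n)$ evaluations and $\tilde O(S+b/\gamma)$ additional space, provided $L$ is computable in $\tilde O(S)$ space.*

*Proof.* Among consistent plans, let $z^*$ maximize

$$|N(z)|-(1+\zeta)\gamma|z|.$$

This quantity is zero for the empty plan and at most $b-\zeta\gamma|z|$ in general. So it suffices to search over plans with $|z|\le b/(\zeta\gamma)$. The set $E=N(z^*)$ satisfies $|E|\le2b/\zeta$.

Joining any consistent plan $z$ to $z^*$ gives a consistent plan. By maximality,

$$|N(z)\setminus E|\le(1+\zeta)\gamma|z|.\tag{5}$$

Apply Lemma G.2 to $E$, with $\theta=\zeta/16$ and the demands of all plans of size at most $M=2b/(\zeta^2\gamma)$. Replace $L$ by $\max(L,L')$ on $E$, and replace $Y$ by $Y\cup Y'$.

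Let $z$ be consistent with the new list. If $|z|\le M$, its demand exceeds the new $L$ on at most $\theta|E|\le b/8$ entries of $E$. If $|z|>M$, then $|E|\le\zeta\gamma|z|$. Adding (5) proves the claim in both cases. □

### G.4 THE SCHEDULE

Let $H=\lceil\log_2S\rceil$ and $\zeta=1/H$. Level $\ell\in\{0,\dots,H\}$ produces summaries of quality

$$(\gamma_\ell,\ 8\tau2^\ell),\qquad\text{where }\gamma_\ell=(1+2\zeta)^{H-\ell}\,\tau\le8\tau.$$

At level $H$, the empty summary ($L\equiv-\infty$, $Y=\emptyset$) works at every state, because $n^2\le\tau2^H$.

For $\ell<H$, a job starts every $2^\ell$ steps. It takes the latest finished summary of level $\ell+1$, whose state is at most $4\cdot2^\ell$ steps old. Lemma G.1 brings that summary to the current state, with additive term at most

$$16\tau2^\ell+9\tau\cdot4\cdot2^\ell\le64\tau2^\ell.$$

Lemma G.3 then gives the quality required at level $\ell$. The job makes $O(\tau2^\ell\log^2n)$ evaluations, which we spread evenly over the next $2^\ell$ steps. The first jobs are completed during preprocessing, from the top level down, using $\tilde O(n^2)$ evaluations.

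Summing over the levels gives $O(\tau\log^3n)$ evaluations per step. The latest finished summary of level $0$ is at most two steps old. So Lemma G.1 finds the current minimum with $O(\tau)$ further evaluations.

It remains to bound the memory. A summary is stored as its state, its parent summary, the $O(S)$ intervening steps, the plan $z^*$, and its committees and samples. Apart from the parent, this takes $\tilde O(S)$ bits. Each level has one finished summary and one in progress, and each of these has at most $H$ ancestors. We also keep the last $O(S)$ steps. A value $L(e)$ is recomputed along the chain of ancestors without evaluations, and all exhaustive searches reuse their space. The total is $\tilde O(S)$ bits. □
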